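# Secure Safety Filters without Sparse Observability for Fast-sampled Smooth Systems on Compact Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a sampled-data nonlinear system can be kept safe while $s$ of its sensors are spoofed. The existing secure safety filter needs sparse observability under every input, and in general its feasibility must be assumed. We remove both requirements for smooth systems with complete flows, a compact input set, and a compact safe set with regular boundary. They are replaced by an offline condition: boundary states that the attacker can confuse must share a strictly inward input. Under this condition, a barrier filter interleaved with a fixed probing signal is always feasible and safe, provided that sampling is fast and the disturbance and noise are small. The attacked sensors may change at every sample. For analytic systems, the condition is also necessary for any strategy with an open-loop warm-up to keep the whole set invariant under a positive disturbance level. We also characterize feasibility for fast-sampled analytic systems without noise, and illustrate the results on a vehicle with range sensors.

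## I. Introduction

Safety filters based on control barrier functions (CBFs) correct a nominal input so that the state stays in a prescribed set [1]. They depend on sensor data, which an adversary may forge. We consider spoofing attacks, in which up to $s$ of the $p$ sensors report arbitrary values.

The first question raised by such attacks is whether the state can be recovered. For linear systems this is possible exactly under $2s$-sparse observability, that is, observability after the removal of any $2s$ sensors [2], [3]. Nonlinear extensions assume uniform observability [4] or suitable observers for subsets of the sensors [5].

The second question is whether the system can be kept safe. Tan, Ong, Tabuada, and Ames impose a CBF constraint at every plausible state, first for linear systems [6] and then for sampled-data nonlinear systems [7]. Theorems 1 and 2 of [7] give safety under exact or relaxed $s$-sparse observability, *if the filter is always feasible*. Feasibility is proved only under exact $2s$-sparse observability, and the authors note that it is otherwise hard to verify in advance. Their observability notions must also hold for every input sequence. This fails for simple vehicles, including the unicycle of [7] at rest.

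Several later works are related. For linear plants, [8] ties runtime assurance to $2s$-sparse observability. The filters in [9]–[11] take a bound on the estimation error as given, and [10] obtains recursive feasibility on a subset of the safe set for a class of single-input systems. Probing is used in [12] to separate attack hypotheses in a Bayesian model. We know of no necessary and sufficient condition for the nonlinear problem of [7].

In this work, we give such conditions with no observability assumption. Throughout, the flows are complete and the safe set is compact.

- For noise-free analytic systems under fast sampling, Theorem 1 characterizes when the filter is always feasible and when any safe strategy exists.
- For smooth systems with a compact input set and a regular boundary, Theorem 2 gives conditions $(\mathrm B_N)$ on Lie derivatives of order at most $N$. Each ensures feasibility and safety for a small sampling period $T$, a small disturbance, and noise of order $T^N$. For analytic systems subject to a disturbance, safety requires one of them.
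- If $(\mathrm B_N)$ first holds at $N\ge1$, no strategy with the same warm-up length improves on the order $T^N$ (Corollary 2).

The sufficient conditions allow the attacked sensors to change at every sample, whereas the converses use only the fixed attacks of [7]. We do not recover the statements of [7] for nonsmooth systems, unbounded safe sets, or slow sampling.

Our method builds on known ideas. Inputs that separate all distinguishable states go back to Sussmann [13], and plant-independent ones to Sontag and Wang [14]. Coron [15] and Shim and Teel [16] alternate probing with control for stabilization; see also [17]. We use the Chen–Fliess expansion [18] and a Helly theorem of Alon, Jin, and Sudakov [19], and our boundary condition is modeled on Nagumo's [20]. The main added ingredient is a probing signal that separates states at *nearly every sample*. This leaves an attacker no benefit from switching sensors.

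**Notation:** We write $[p]=\{1,\dots,p\}$, and $\mathbb C_p^k$ for the family of $k$-element subsets of $[p]$. A word $\omega$ over a set $\mathcal A$ is a finite, possibly empty, sequence in $\mathcal A$. Its length is $|\omega|$, and $\mathcal A^{\le N}$ is the set of words of length at most $N$. Smooth means $C^\infty$, and analytic means real analytic.

## II. Problem Formulation

### A. Nonlinear systems under sensor attacks

Consider the system

$$
\dot x=f(x,u)+w,\qquad y_k=c(x_k)+v_k+e_k, \tag{1}
$$

where $x\in\mathbb R^n$, $y_k\in\mathbb R^p$, $t_k=kT$, and $x_k=x(t_k)$. On $[t_k,t_{k+1})$ the input equals $u_k\in\mathcal U$, where $\mathcal U\subseteq\mathbb R^m$ is nonempty and closed. The disturbance and noise satisfy $\|w(t)\|\le\bar w$ and $\|v_k\|_\infty\le\bar v$.

The maps $f$ and $c$ are smooth. We assume that the undisturbed flow $\phi(t;x,u)$ under a constant input exists for all $t\in\mathbb R$, and set $F(x,u)=\phi(T;x,u)$.

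**Assumption 1** (Attack model). The attacker knows the state, the model, and the strategy. Each $e_k$ has at most $s$ nonzero entries, where $0\le s<p$.

We call these attacks *moving*. An attack is *fixed* if one set of $s$ sensors contains the support of every $e_k$, which is the model of [7].

### B. System safety and secure safety filter

The safe set $\mathcal C=\{x:h(x)\ge0\}$ is nonempty and compact, with $h$ continuous. Fix a closed cube $\mathcal K$ containing all points within distance $1$ of $\mathcal C$.

As in [7], the controller first collects data. A *strategy* consists of warm-up inputs $u_0,\dots,u_{l-1}$, chosen in advance, and rules that determine $u_k$ for $k\ge l$ from $y_0,\dots,y_k$ and a nominal input $u_{\rm nom}$. It is *safe* if

$$
x(t_l)\in\mathcal C\quad\Longrightarrow\quad x(t)\in\mathcal C\ \text{ for all }t\ge t_l,
$$

for every nominal input and every admissible disturbance, noise, and attack.

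The filter of [7] is based on the inequality

$$
h(F(x,u))-h(x)\ge-\gamma(h(x))+\epsilon. \tag{2}
$$

Here $\gamma$ is continuous and strictly increasing, with $|\gamma(r)|\le|r|$. The function $h$ is a *zero-order CBF* [21], [7] if (2) has a solution $u\in\mathcal U$ at every $x$, and $\epsilon>0$ is such that $h(F(x,u))\ge\epsilon$ ensures $h\ge0$ between the two samples.

## III. Exact Case

This section treats analytic systems with $\bar w=\bar v=0$. Its three lemmas need only smoothness and are used again in Section IV.

Write $L_uq=\nabla q^\top f(\cdot,u)$. For a sensor $i$ and a word $\omega=(a_1,\dots,a_r)$ over $\mathcal U$, put

$$
g_{i,\omega}(x,z)=L_{a_1}\cdots L_{a_r}c_i(x)-L_{a_1}\cdots L_{a_r}c_i(z).
$$

**Definition 1** (Confusable sets). Let $N\in\{0,1,\dots,\infty\}$. Write $x\sim_i^Nz$ if $g_{i,\omega}(x,z)=0$ for all $\omega\in\mathcal U^{\le N}$. A set $S\subseteq\mathbb R^n$ is *$N$-confusable* if its points can be given labels $\Gamma_x\in\mathbb C_p^{p-s}$ such that

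$$
x\sim_i^Nz\qquad\text{for all }x,z\in S,\ i\in\Gamma_x\cap\Gamma_z.
$$

We say *confusable* when $N=\infty$.

The label $\Gamma_x$ lists the sensors presumed honest if $x$ is the true state. The definition involves neither data nor $T$. Set $H=2^{s+1}$.

**Lemma 1.** *A set $S$ is $N$-confusable if each of its subsets with at most $H$ points is.*

*Proof.* Encode $x$ by the $p$-tuple of its equivalence classes under $\sim_1^N,\dots,\sim_p^N$. A set is $N$-confusable exactly when the Hamming balls of radius $s$ around its codes have a common point. Indeed, given such a point, label each state by $p-s$ coordinates where its code agrees with the point. Conversely, given labels, take as coordinate $i$ the common class of the states whose labels contain $i$, or any class if there are none.

By [19, Theorem 1.1], finitely many Hamming balls of radius $s$, in words of length $p>s$ over any alphabet, intersect whenever every $2^{s+1}$ or fewer of them do. This settles finite $S$. For infinite $S$, the labelings form a compact product space, and each pair of states imposes a closed constraint. The finite intersection property completes the proof. ∎

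We next construct the probing signal. Fix a finite nonempty alphabet $\mathcal A\subseteq\mathcal U$ and a finite order $N$. Let $\mathcal T$ be the algebra of real polynomials in noncommuting variables $X_a$, $a\in\mathcal A$, with all monomials of degree above $N$ set to zero. Its basis is indexed by $\mathcal A^{\le N}$, and we denote its dimension by $D$. For a word $d=(d_1,\dots,d_l)$ over $\mathcal A$, define

$$
E_j=\exp(X_{d_1})\cdots\exp(X_{d_j})\in\mathcal T,
$$

and let $E_j^\omega$ be the coordinates of $E_j$.

**Lemma 2.** *For every $\beta\in(0,1)$ there is a word $d$, of some length $l$, such that every nonzero linear functional on $\mathcal T$ vanishes at $E_j$ for fewer than $\beta l$ indices $j\in[l]$.*

*Proof.* If $N=0$, then every $E_j$ equals $1$ and the claim is trivial. Otherwise, let $b_1,\dots,b_q$ list the alphabet $N$ times over, and put

$$
G(\theta)=\exp(\theta_1X_{b_1})\cdots\exp(\theta_qX_{b_q}).
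$$

Every word in $\mathcal A^{\le N}$ is a subsequence of this list. Hence every basis element of $\mathcal T$ is the coefficient in $G$ of a square-free monomial in $\theta$. It follows that, for a functional $\ell\ne0$ and an invertible $W\in\mathcal T$, the polynomial $\theta\mapsto\ell(WG(\theta))$ is nonzero. Its degree is at most $N$.

Choose an integer $V\ge2D/\beta$, put $Q=qN2^V$, and choose an integer $\Lambda\ge2(Q+N)/\beta$. We build $d$ in $V$ stages. At stage $\nu$, let $W_\nu$ be the product of the exponentials of all letters written so far, with $W_1=1$.

We seek $\theta$ such that $Z_\nu=W_\nu G(\theta)$ lies outside the span of any $D-1$ or fewer of $Z_1,\dots,Z_{\nu-1}$. There are at most $2^V$ such spans, and each lies in the kernel of a nonzero functional. The product of the corresponding polynomials is nonzero and has degree at most $N2^V$. It is therefore nonzero at some $\theta\in\{0,\dots,N2^V\}^q$.

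For this $\theta$, append $\theta_1$ copies of $b_1$, then $\theta_2$ copies of $b_2$, and so on. This adds at most $Q$ letters. End the stage with a run of $\Lambda$ copies of $b_1$.

Now fix $\ell\ne0$. Any $D$ of the $Z_\nu$ are linearly independent, so $\ell(Z_\nu)=0$ in at most $D-1$ stages. In every other stage, the values of $\ell(E_j)$ along the final run are $\ell(Z_\nu\exp(rX_{b_1}))$ for $r\in[\Lambda]$. This polynomial in $r$ has degree at most $N$ and is nonzero at $r=0$, so it has at most $N$ zeros. The total number of vanishing indices is at most

$$
VQ+(D-1)\Lambda+VN<\beta V\Lambda\le\beta l.\qquad∎
$$

A word given by Lemma 2 with $\beta=1/(pH^2)$ is called a *probing word* for $(\mathcal A,N)$.

We apply a word $d$ before step $k$ in reverse order, so that $u_{k-j}=d_j$. Without disturbance, $x_{k-j}=\psi_j(x_k)$, where

$$
\psi_0(x)=x,\qquad\psi_j(x)=\phi(-T;\psi_{j-1}(x),d_j).
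$$

Let $R_i(x,z)$ be the largest value of $|g_{i,\omega}|$, over $\omega\in\mathcal A^{N+1}$, along the pair of backward trajectories of duration $lT$ from $(x,z)$. For any word $d$ over $\mathcal A$, the Chen–Fliess expansion gives

$$
\Big|c_i(\psi_j(x))-c_i(\psi_j(z))-\sum_{\omega\in\mathcal A^{\le N}}(-T)^{|\omega|}E_j^\omega\,g_{i,\omega}(x,z)\Big|\le(lT)^{N+1}R_i(x,z). \tag{3}
$$

To verify (3), let $a(t)$ be the letter in use at backward time $t$. Along the pair of trajectories, $\frac{d}{dt}g_{i,\omega}=-g_{i,a(t)\omega}$. Integrate this identity $N+1$ times, starting from the empty word. For $|\omega|=r$, the set of times $0<\tau_1<\dots<\tau_r<jT$ with $(a(\tau_1),\dots,a(\tau_r))=\omega$ has volume $T^rE_j^\omega$. The remainder is an integral over a simplex of volume at most $(lT)^{N+1}$.

Define

$$
\Delta_i(x,z)=\max_{\omega\in\mathcal A^{\le N}}|g_{i,\omega}(x,z)|.
$$

**Lemma 3.** *For each probing word there is $\sigma>0$ with the following property. For every $T\le1$ and every set $S$ of at most $H$ states, a single index $j\in[l]$ satisfies*

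$$
|c_i(\psi_j(x))-c_i(\psi_j(z))|\ge\sigma T^N\Delta_i(x,z)-(lT)^{N+1}R_i(x,z) \tag{4}
$$

*for all $x,z\in S$ and all $i\in[p]$.*

*Proof.* By Lemma 2, $\{E_j\}_{j\in J}$ spans $\mathcal T$ whenever $|J|\ge\beta l$. Hence

$$
\sigma=\min_{|J|\ge\beta l}\ \min_{\|\eta\|_\infty=1}\ \max_{j\in J}|\langle\eta,E_j\rangle|
$$

is positive. For any vector $\eta$, fewer than $\beta l$ indices satisfy $|\langle\eta,E_j\rangle|<\sigma\|\eta\|_\infty$.

Apply this to $\eta_\omega=(-T)^{|\omega|}g_{i,\omega}(x,z)$, for which $\|\eta\|_\infty\ge T^N\Delta_i(x,z)$. There are at most $pH^2=1/\beta$ triples $(i,x,z)$, so some index is exceptional for none of them. At that index, (3) gives (4). ∎

After the warm-up, the true state, if it lies in $\mathcal C$, belongs to

$$
\mathcal X_l=\{x\in\mathcal C:\ c(\psi_j(x))\text{ and }y_{l-j}\text{ differ in at most }s\text{ entries, for each }j\in[l]\}. \tag{5}
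$$

The next result shows that confusable sets describe exactly the ambiguity that an attacker can force.

**Proposition 1.** *Let $f$ and $c$ be analytic, and let $\bar w=\bar v=0$.*

1. *There are a probing word and $T_0>0$ such that, with this word as warm-up and $T\le T_0$, the set $\mathcal X_l$ is confusable for all data.*
2. *Fix any $T$, strategy, and nominal input, and a nonempty confusable set $S$. There is one input-output record that, for each $x\in S$, results from a fixed attack on the trajectory with $x(t_l)=x$.*

*Proof.* We first prove Statement 1). By Frisch's theorem [22], the ring of germs of analytic functions along a compact cube is Noetherian. Apply this to $\mathcal K\times\mathcal K$. For each $i$, the ideal generated by all the $g_{i,\omega}$ is generated by finitely many of them. Choose $\mathcal A$ and $N$ so that $\mathcal A^{\le N}$ contains the words of all these generators. For every word $\omega$ over $\mathcal U$ there is then a constant $M_\omega$ with

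$$
|g_{i,\omega}|\le M_\omega\Delta_i\quad\text{on }\mathcal K\times\mathcal K. \tag{6}
$$

Take a probing word for $(\mathcal A,N)$. For small $T$, its backward trajectories from $\mathcal C$ stay in $\mathcal K$. Along a pair of them, (6) shows that the vector $\mathbf g=(g_{i,\omega})_{\omega\in\mathcal A^{\le N}}$ satisfies $\|\dot{\mathbf g}\|_\infty\le M'\|\mathbf g\|_\infty$, where $M'=\max_{\omega\in\mathcal A^{\le N+1}}M_\omega$. Grönwall's inequality and (6) give

$$
R_i(x,z)\le M'e^{M'lT}\Delta_i(x,z).
$$

Thus, for some $T_0\in(0,1]$ and all $T\le T_0$, the right side of (4) is at least $\frac\sigma2T^N\Delta_i(x,z)$ on $\mathcal C\times\mathcal C$.

Take at most $H$ points of $\mathcal X_l$, and let $j$ be the index from Lemma 3. Label each point $x$ by $p-s$ sensors on which $c(\psi_j(x))$ agrees with $y_{l-j}$. If $i\in\Gamma_x\cap\Gamma_z$, the left side of (4) vanishes. Hence $\Delta_i(x,z)=0$, and (6) gives $x\sim_i^\infty z$. Lemma 1 now shows that $\mathcal X_l$ is confusable.

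For Statement 2), we first note that

$$
x\sim_i^\infty z\ \Longrightarrow\ \phi(t;x,u)\sim_i^\infty\phi(t;z,u)\quad\text{for all }t\in\mathbb R,\ u\in\mathcal U. \tag{7}
$$

Indeed, $t\mapsto g_{i,\omega}(\phi(t;x,u),\phi(t;z,u))$ is analytic, and its derivatives at $0$ are $g_{i,u\cdots u\omega}(x,z)=0$.

For each $i$, choose $\xi_i\in S$ whose label contains $i$, or any point of $S$ if there is none. Give the strategy the readings $y_k^i=c_i(\xi_i(t_k))$, where $\xi_i(\cdot)$ passes through $\xi_i$ at time $t_l$ and is driven by the strategy's inputs. Since the warm-up is chosen in advance, this defines a record recursively. If $x\in S$ and $i\in\Gamma_x$, then $x\sim_i^\infty\xi_i$. By (7), sensor $i$ is always correct for the trajectory through $x$. Only the $s$ sensors outside $\Gamma_x$ need to be attacked. ∎

For $x\in\mathcal C$, let $\mathcal U_{\max}(x)$ be the set of $u\in\mathcal U$ such that $\phi(t;x,u)\in\mathcal C$ on $[0,T]$. Choose closed sets $\mathcal U(x)\subseteq\mathcal U_{\max}(x)$, for example the solutions of (2) for a zero-order CBF. After the warm-up of Proposition 1, the secure safety filter is

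$$
\begin{aligned}
u_k&\in\operatorname*{argmin}_{u\in\mathcal U}\|u-u_{\rm nom}(t_k)\|^2\quad\text{s.t. }u\in\mathcal U(x)\text{ for all }x\in\mathcal X_k,\\
\mathcal X_{k+1}&=\{F(x,u_k):x\in\mathcal X_k,\ c(x)\text{ and }y_k\text{ differ in at most }s\text{ entries}\}.
\end{aligned} \tag{8}
$$

**Theorem 1.** *In the setting of Section II, let $f$ and $c$ be analytic, $\bar w=\bar v=0$, and $T\le T_0$.*

1. *Under either attack model, the filter (8) is always feasible if and only if*
$$
\bigcap_{x\in S}\mathcal U(x)\ne\emptyset\quad\text{for every nonempty confusable }S\subseteq\mathcal C. \tag{9}
$$
*In that case it is safe against moving attacks.*
2. *A strategy that is safe against fixed attacks exists if and only if (9) holds with $\mathcal U(x)=\mathcal U_{\max}(x)$.*

*Proof.* Assume (9). By Proposition 1, $\mathcal X_l$ is a confusable subset of $\mathcal C$. If $\mathcal X_k$ is such a set, then (8) is feasible and $\mathcal X_{k+1}\subseteq\mathcal C$. By (7), $\mathcal X_{k+1}$ is again confusable. Hence the filter is always feasible. If $x_l\in\mathcal C$, induction gives $x_k\in\mathcal X_k$ for all $k\ge l$. Therefore $u_k\in\mathcal U_{\max}(x_k)$, which proves safety.

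Now let (9) fail for $S$, and take the record from Proposition 1(2) up to step $l$. Then $S\subseteq\mathcal X_l$, so (8) is infeasible at step $l$. If the failure is for $\mathcal U_{\max}$, take the corresponding record for an arbitrary strategy. The strategy returns the same $u_l$ for all $x\in S$, and this input drives one of these states out of $\mathcal C$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, let $h$ be a zero-order CBF. Suppose that any two distinct $x,z\in\mathcal C$ satisfy $x\not\sim_i^\infty z$ for at least $2s+1$ sensors. Then the filter (8) with constraint (2) is always feasible and is safe against moving attacks.*

*Proof.* The intersection of two labels omits at most $2s$ sensors. Every nonempty confusable subset of $\mathcal C$ is therefore a singleton, and (9) holds. ∎

**Remark 1.** By (7), it suffices in Corollary 1 that each of the $2s+1$ sensors separates $x$ from $z$ under *some* input. The $2s$-sparse observability of [7] requires such separation under *every* input, and so implies this hypothesis.

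## IV. Relaxed Case

We now allow disturbance and noise, and require only smoothness of $f$ and $c$.

**Assumption 2.** The set $\mathcal U$ is compact, $h$ is smooth, and $\nabla h\ne0$ on $\{h=0\}$. In particular, $\partial\mathcal C=\{h=0\}$.

**Definition 2** (Boundary condition). Condition $(\mathrm B_N)$ holds if, for every compact $N$-confusable set $S\subseteq\partial\mathcal C$, some $u\in\mathcal U$ satisfies

$$
L_uh(x)>0\quad\text{for all }x\in S.
$$

The condition weakens as $N$ grows. We first show that it gives a uniform margin on nearly confusable sets.

**Proposition 2.** *Let Assumption 2 hold.*

1. *Suppose that $(\mathrm B_N)$ holds with $N$ finite. There are a finite alphabet $\mathcal A\subseteq\mathcal U$ and $\kappa>0$ such that the following holds with $\lambda=1/\kappa$. Let $P\subseteq\mathcal C$, and suppose that each subset of $P$ with at most $H$ points has labels with $\Delta_i(x,z)\le\kappa$ for all $i\in\Gamma_x\cap\Gamma_z$. Then some $u\in\mathcal U$ satisfies*
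$$
L_uh(x)+\lambda h(x)\ge2\kappa\quad\text{for all }x\in P. \tag{10}
$$
2. *Condition $(\mathrm B_\infty)$ implies $(\mathrm B_N)$ for some finite $N$.*

*Proof.* Assume $(\mathrm B_N)$, with $N$ possibly infinite. Put $N_r=N$ if $N$ is finite, and $N_r=r$ otherwise. Choose increasing finite alphabets $\mathcal A_r$ whose union is dense in $\mathcal U$. We claim that, for some $r$, the assertion in 1) holds with alphabet $\mathcal A_r$, order $N_r$, and $\kappa=1/r$.

If not, there is a nonempty counterexample $P_r$ for every $r$. Along a subsequence, the closures of the $P_r$ converge in the Hausdorff metric to a compact set $P\subseteq\mathcal C$.

Take at most $H$ points of $P$ and approximate them by points of $P_r$. Along a further subsequence, the labels of the approximating points are constant. In the limit, $g_{i,\omega}(x,z)=0$ whenever $i\in\Gamma_x\cap\Gamma_z$, $|\omega|\le N$, and the letters of $\omega$ lie in $\bigcup_r\mathcal A_r$. By continuity this holds for all letters in $\mathcal U$. Lemma 1 shows that $P$ is $N$-confusable.

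By $(\mathrm B_N)$, some $u$ has $L_uh>0$ on $P\cap\partial\mathcal C$. Since $P_r$ is a counterexample, it contains a point $z_r$ with

$$
L_uh(z_r)+rh(z_r)<2/r.
$$

The first term is bounded and $h(z_r)\ge0$. Any limit point $z\in P$ therefore has $h(z)=0$ and $L_uh(z)\le0$, a contradiction.

This proves the claim, and hence 1). For 2), apply the claim to the $r$-confusable subsets of $\partial\mathcal C$, on which $h=0$. ∎

A persistent disturbance makes it necessary to probe repeatedly. Assume $(\mathrm B_N)$ with $N$ finite, and take $\mathcal A,\kappa,\lambda$ from Proposition 2. Let $d$ be a probing word for $(\mathcal A,N)$, with length $l$ and constant $\sigma$. None of these depends on $T$. Let $\mathcal G\subseteq\mathcal C$ contain a point within distance $\rho$ of every point of $\mathcal C$. It may be a finite grid, or $\mathcal C$ itself with $\rho=0$.

The filter alternates $l$ probing steps with $l'$ filtering steps, and the first probing phase is the warm-up. Probing phases end at the steps $k=l+\nu(l+l')$, $\nu\ge0$, with $u_{k-j}=d_j$ for $j\in[l]$. At each such $k$, set $\delta=\sigma\kappa T^N/4$ and

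$$
\hat{\mathcal X}_k=\{x\in\mathcal G:\ \text{for each }j\in[l],\ |c_i(\psi_j(x))-y_{k-j}^i|\le\delta\text{ for at least }p-s\text{ sensors }i\}. \tag{11}
$$

For $r=k,\dots,k+l'-1$, apply

$$
\begin{aligned}
u_r&\in\operatorname*{argmin}_{u\in\mathcal U}\|u-u_{\rm nom}(t_r)\|^2\\
&\quad\text{s.t. }h(F(x,u))-h(x)\ge-\lambda Th(x)+\kappa T\quad\text{for all }x\in\hat{\mathcal X}_r,
\end{aligned} \tag{12}
$$

and put $\hat{\mathcal X}_{r+1}=F(\hat{\mathcal X}_r,u_r)$. The constraint has the form (2). The share $l/(l+l')$ of probing steps can be made arbitrarily small.

**Theorem 2.** *In the setting of Section II, let Assumption 2 hold.*

1. *Suppose that $(\mathrm B_N)$ holds with $N$ finite. For every sufficiently large $l'$ there is $\alpha\in(0,1]$ such that, whenever*
$$
T\le\alpha,\qquad\bar w\le\alpha,\qquad\bar v+T\bar w+\rho\le\alpha T^N, \tag{13}
$$
*the filter (11)–(12) is always feasible and is safe against moving attacks.*
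2. *Suppose that $(\mathrm B_N)$ fails with $N$ finite. There are $\tau,M_N>0$ such that no strategy with warm-up duration $lT\le\tau$ is safe against fixed attacks when $\bar w>0$ and $\bar v\ge M_N(lT)^{N+1}$.*
3. *Suppose that $f$ and $c$ are analytic and that $(\mathrm B_N)$ fails for every finite $N$. If $\bar w>0$, no strategy is safe against fixed attacks, for any $T$ and $l$, even when $\bar v=0$.*

*Proof.* Put

$$
M=1+\max_{\mathcal K\times\mathcal U}\|f\|,\qquad\tau=1/M,\qquad M_h=M\max_{\mathcal K}\|\nabla h\|.
$$

When $\|w\|\le1$, a trajectory that meets $\mathcal C$ stays in $\mathcal K$ for time $\tau$ before and after.

*Statement 1), feasibility.* Fix $l'\ge4M_hl/\kappa$. Take $\alpha\le1$ small enough that $(l+l')T\le\tau$ and $\lambda l'T\le1$. We shall decrease $\alpha$ finitely many more times. The constants in $O(\cdot)$ may depend on the system and on $d,\kappa,l'$. They do not depend on $\alpha,T,\rho,\bar v,\bar w$, the cycle, or the data.

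The function $b(x,u)=L_uh(x)+\lambda h(x)$ is Lipschitz in $x\in\mathcal K$, uniformly in $u$. If $x\in\hat{\mathcal X}_r$ is the propagated image of $x^0\in\hat{\mathcal X}_k$, then $\|x-x^0\|\le Ml'T$. Consequently,

$$
\frac{h(F(x,u))-h(x)}{T}+\lambda h(x)=b(x^0,u)+O(T)\quad\text{for all }u\in\mathcal U. \tag{14}
$$

Take at most $H$ points of $\hat{\mathcal X}_k$, and let $j$ be the index from Lemma 3. Label each point by $p-s$ sensors that pass the test in (11) at this index. For $i\in\Gamma_x\cap\Gamma_z$, the left side of (4) is at most $2\delta$. Since $R_i$ is uniformly bounded,

$$
\Delta_i(x,z)\le\frac{2\delta}{\sigma T^N}+O(T)=\frac\kappa2+O(T)\le\kappa
$$

for small $\alpha$. Proposition 2 gives an input $u$ with $b(\cdot,u)\ge2\kappa$ on $\hat{\mathcal X}_k$. By (14), for small $\alpha$ this input satisfies (12) at all $l'$ filtering steps, whichever inputs were selected earlier. The feasible set is compact, so a minimizer exists.

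*Statement 1), safety.* Suppose that $x_k\in\mathcal C$ at the end of a probing phase. Choose $x^0\in\mathcal G$ with $\|x^0-x_k\|\le\rho$. Grönwall's inequality gives

$$
\|\psi_j(x^0)-x_{k-j}\|=O(\rho+T\bar w),\qquad j\in[l].
$$

For a sensor that is not attacked at step $k-j$, the residual in (11) is thus at most $\bar v+O(\rho+T\bar w)=O(\alpha T^N)$. This is below $\delta$ for small $\alpha$, so $x^0\in\hat{\mathcal X}_k$.

By (12) and (14), every selected input satisfies $b(x^0,u_r)\ge\kappa-O(T)$. During the filtering phase we also have $\|x(t)-x^0\|=O(\rho+T)$. Hence, for small $\alpha$ and almost every $t$ in this phase,

$$
\frac{d}{dt}h(x(t))+\lambda h(x(t))\ge\kappa-O(T+\rho+\bar w)\ge\frac\kappa2.
$$

Since $h(x_k)\ge0$ and $\lambda(t-t_k)\le1$, integration gives

$$
h(x(t))\ge\frac{\kappa}{2\lambda}\big(1-e^{-\lambda(t-t_k)}\big)\ge\frac\kappa4(t-t_k).
$$

The filtering phase is therefore safe, and it ends with $h\ge\kappa l'T/4\ge M_hlT$. The next probing phase lasts $lT$, and $h$ decreases at rate at most $M_h$. The state stays in $\mathcal C$ until that phase ends, and induction over the cycles proves safety.

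*Statement 2).* Let $S\subseteq\partial\mathcal C$ be an $N$-confusable set with no common strictly inward input. Let $M_N>0$ bound all $|g_{i,\omega}|$ on $\mathcal K\times\mathcal K$ for $\omega\in\mathcal U^{N+1}$.

Fix a strategy with $lT\le\tau$ and a nominal input, and define $\psi_j$ from the strategy's warm-up. Choose the points $\xi_i\in S$ as in the proof of Proposition 1, and supply the data

$$
y_{l-j}^i=c_i(\psi_j(\xi_i)),\qquad j=0,\dots,l.
$$

If $x\in S$ and $i\in\Gamma_x$, then $x\sim_i^N\xi_i$. The sum in (3) vanishes, and so

$$
|c_i(\psi_j(x))-y_{l-j}^i|\le M_N(lT)^{N+1}\le\bar v.
$$

For every $x\in S$, these data thus arise from $x(t_l)=x$, zero disturbance, admissible noise, and a fixed attack outside $\Gamma_x$.

The strategy returns one input $u_l$, and some $x\in S$ has $L_{u_l}h(x)\le0$. Let this be the true state, and apply the constant disturbance $w=-\bar w\nabla h(x)/\|\nabla h(x)\|$ from time $t_l$ on. Then $h(x(t))$ is zero at $t_l$ and has a negative right derivative, so the state leaves $\mathcal C$.

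*Statement 3).* By Proposition 2, $(\mathrm B_\infty)$ fails for some $S$. For any $T$ and any strategy, Proposition 1(2) gives noise-free data up to step $l$ that are common to all $x\in S$. The preceding paragraph then applies unchanged. ∎

**Corollary 2.** *Let the hypotheses of Theorem 2 hold.*

1. *For analytic $f$ and $c$, a strategy that is safe against fixed attacks exists for some $T>0$, $\bar w>0$, and $\bar v\ge0$ if and only if $(\mathrm B_\infty)$ holds. The same is true for moving attacks with $\bar v>0$.*
2. *For smooth $f$ and $c$, suppose that $(\mathrm B_N)$ first holds at a finite $N\ge1$. Take $l$ and $\alpha$ from Theorem 2(1). Let $T$ be small and $0<\bar w\le\alpha T^{N-1}/2$. Under either attack model, the supremum $\bar v^*$ of the noise levels tolerated by strategies with warm-up length $l$ satisfies*
$$
\tfrac{\alpha}{2}\,T^N\le\bar v^*\le M_{N-1}\,l^N\,T^N.
$$

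*Proof.* Statement 1) follows from Proposition 2(2) and parts 1) and 3) of Theorem 2. For Statement 2), use part 1) at order $N$ with $\rho=0$, and part 2) at order $N-1$. ∎

For control-affine systems, the test is finite-dimensional.

**Corollary 3.** *Under Assumption 2, let $f$ be affine in $u$ and let $\mathcal U$ be convex. Then $(\mathrm B_N)$ holds if and only if it holds for sets of at most $m+1$ points.*

*Proof.* Assume the condition for such sets, and let $S\subseteq\partial\mathcal C$ be nonempty, compact, and $N$-confusable. The function $\max_{u\in\mathcal U}\min_aL_uh(z_a)$ is continuous and positive on $S^{m+1}$, so it is at least some $\mu>0$. Any $m+1$ of the compact convex sets $\{u\in\mathcal U:L_uh(z)\ge\mu\}$, $z\in S$, intersect. By Helly's theorem, all of them do. The converse is immediate. ∎

**Remark 2.** In Corollary 3, suppose also that $f,c,h$ are polynomials with rational coefficients and that $\mathcal U$ is a rational polytope. Then $(\mathrm B_\infty)$ is decidable. Each $g_{i,\omega}$ is affine in each letter, so only words over the vertices matter. For each $i$, the ideals generated by those of length at most $N$ form an ascending chain of polynomial ideals. Each is obtained from its predecessor by adding derivatives along the vertex fields. The chain is therefore constant from its first repetition, which Gröbner bases detect. The condition then becomes a first-order sentence over the reals, and Tarski's decision procedure applies.

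## V. Examples

**Range sensors.** Consider $\dot x=u+w$ in $\mathbb R^n$, with $\mathcal U$ the closed unit ball. The sensors measure $c_i(x)=\|x-a_i\|^2$ for arbitrary beacon positions $a_i$. Let $\mathcal C$ be any compact safe set satisfying Assumption 2. Since $g_{i,u}(x,z)=2(x-z)^\top u$, each relation $\sim_i^1$ is equality.

If $p\ge2s+1$, any two labels intersect. Nonempty $1$-confusable sets are then singletons, so $(\mathrm B_1)$ holds. Theorem 2 gives safety with noise of order $T$ and a disturbance bound independent of $T$.

If $p\le2s$, disjoint labels exist and every pair of states is confusable. At points where the first coordinate is largest and smallest on $\mathcal C$, the gradients of $h$ have opposite directions. Thus $(\mathrm B_\infty)$ fails, and exactly $2s+1$ sensors are needed in every dimension.

For comparison, any $n$ beacons lie in a hyperplane. Under zero input they cannot separate mirror images, however far apart these are. The conditional guarantees of [7] therefore require $p\ge s+n+1$, and its unconditional guarantee requires $p\ge2s+n+1$. For $n=3$ and $s=1$, the latter means six beacons rather than three.

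**The role of probing.** Take $n=s=1$, beacons at $-2,0,2$, and $h(x)=1-x^2$. Any two sensors determine $x$ from one sample, so the $s$-sparse observability hypothesis of [7] holds with exact estimates. Let the warm-up and nominal inputs be zero, and let the attacker copy the third reading to the first sensor.

While the input is zero, the set of consistent estimates is symmetric about the origin. Each constraint (2), with any added margin, defines an interval of inputs, and replacing $x$ by $-x$ reflects that interval. The feasible set of the filter in [7] is therefore empty or a symmetric interval. That filter returns zero for as long as it is feasible, while any constant nonzero disturbance carries the state out of $\mathcal C$. It must become infeasible or unsafe, for every $T$ and every $\bar w>0$. The filter (11)–(12) is feasible and safe for the same system under (13).

**Every noise exponent occurs.** Keep this scalar system and safe set, and use three copies of the sensor $(x+1)^{N+1}(x-1)^N$, with $N\ge1$. Its derivatives at $-1$ and $1$ agree below order $N$ and differ at order $N$. Hence the boundary condition first holds at order $N$, and Corollary 2 gives a tolerable noise level of exact order $T^N$.

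## VI. Conclusion

For smooth systems with complete flows, compact inputs, and compact regular safe sets, we replaced sparse observability and assumed feasibility by an offline condition on confusable boundary states. Under fast sampling and small perturbations, it yields an always feasible filter that withstands moving attacks. For analytic systems subject to a disturbance, it is necessary even against fixed attacks.

The converses concern invariance of the whole set $\mathcal C$, as in [7], and do not rule out safety from a smaller set of initial states. The probing words constructed here are long, and the constants come from compactness arguments. Short words and explicit constants remain to be found.
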